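# Undecidability of Zeno Behavior in Constrained Linear-Quadratic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **We prove that no algorithm can decide whether the optimal control of a continuous-time, finite-horizon linear-quadratic (LQ) problem with mixed state-control constraints has finitely many switching times. This holds for one fixed problem with constant rational data, the only input being a rational initial state. The cost is convex, the control weight is positive definite, and the polyhedral constraints satisfy the Mangasarian–Fromovitz condition everywhere. The optimal control is therefore unique, Lipschitz continuous, and the uniform limit of discrete-time approximations. For the same problem, the number of switching times, when finite, has no computable upper bound. The proof makes an optimal trajectory execute an arbitrary counter machine exactly, one instruction per half-turn of a chattering oscillation that stops if and only if the machine halts.**

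## I. INTRODUCTION

The LQ problem with polyhedral constraints is the basic model behind model predictive control. Han, Camlibel, Pang and Heemels [9] treated it with constraints that couple states and controls. Under convexity, feasibility and a dual condition, they showed that the optimal control is unique and Lipschitz continuous, and that it is the uniform limit of solutions of finite-dimensional quadratic programs. Their results leave open whether this limit consists of finitely many arcs. Junction conditions [10] and continuous-time multiparametric methods [13] rely on such a decomposition. Its failure is called Zeno behavior, or chattering.

Much is known on both sides of this question. Zeno behavior has been excluded for classes of linear complementarity systems [18] and for continuous piecewise affine systems [6], [20]. The latter include the optimality systems of strictly convex LQ problems with pure control constraints. Chattering does occur with a singular control weight [8], [22] and with higher-order state constraints [16], [21], and it can be chaotic [23]. See also [3] for generic nonlinear systems and [11] for a recent study covering LQ problems with a bounded scalar input. One would like a test on the data that separates the two cases. We show that there is no algorithmic test, even within the class of [9].

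Undecidability is familiar for piecewise affine dynamical systems [2], [12], [19], including systems that compute in Zeno time [1]. It is also known for reachability in discrete-time linear systems with nonconvex control sets [7]. In those settings the designer programs the dynamics or has disjunctions available. Here the feasible trajectories form a convex set, the trajectory is selected by optimality, and every subsystem acts back on the one that drives it. To our knowledge, no undecidability result was available for the class of [9].

Several ingredients have precedents. The oscillation is a form of Fuller's phenomenon [8]. Two alternately updated registers appear in Branicky's simulations [5]. Making the future cheap in order to prescribe an optimal policy is the idea of Boldrin and Montrucchio [4] for discounted programs in discrete time. Our gates use the scalar case of Moreau's decomposition [15].

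## II. THE LQ CONTROL PROBLEM

*Problem 2.1:* Given $T>0$ and an initial state $\xi$, find an absolutely continuous $x$ and an integrable $u$ on $[0,T]$ to

$$
\begin{aligned}
\text{minimize }\;&\tfrac12x(T)^TSx(T)+\int_0^T\big[\tfrac12x^TPx+x^TQu+\tfrac12u^TRu\big]\,dt\\
\text{subject to }\;&x(0)=\xi,\quad \dot x=Ax+Bu,\quad Cx+Du+f\ge0\ \text{ a.e.}
\end{aligned}\tag{1}
$$

All matrices and the vector $f$ are constant.

### A. Model assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $e_d$ for the last unit vector of $\mathbb R^d$. The parts $X^\pm\triangleq\max(\pm X,0)$ are taken componentwise. For a matrix, $\|\cdot\|_1$ is the induced 1-norm. For an integer $k$, let $[k]\triangleq k\bmod2$. Our instances will satisfy:

**(A)** $S$ and $\begin{bmatrix}P&Q\\Q^T&R\end{bmatrix}$ are symmetric positive semidefinite, and $R$ is positive definite;

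**(M)** $D\bar u>0$ for some vector $\bar u$.

Condition (M) is the Mangasarian–Fromovitz condition, imposed on all constraints at once. It implies the feasibility assumption (B) of [9] for every $\xi$, because $u(t)=Ke^{\alpha t}\bar u$ is strictly feasible when $\alpha$ and then $K$ are large. It also implies the dual condition (C) of [9], because $D^T\mu=0$ and $\mu\ge0$ force $\mu=0$. Hence, by [9, Theorems 3.1 and 6.2], the optimal control is unique and Lipschitz continuous, and the time-stepping scheme of [9] converges to it uniformly.

*Definition 2.1:* A time $t\in(0,T)$ is a *switching time* unless it has a neighborhood on which the optimal control is real-analytic and the set of active constraints is constant. The initial state $\xi$ is *Zeno* if there are infinitely many switching times.

Our contribution has two parts. Theorem 6.1 reproduces a given computation inside a problem satisfying (A) and (M), with finitely many switching times exactly when the computation terminates. Theorem 6.2 draws the algorithmic consequences. Both remain true if switching is defined by analyticity alone or by the active set alone.

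## III. COMPUTATION AND PIECEWISE AFFINE SYSTEMS

### A. Counter machines: A review

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many instructions, one of which halts. Every other instruction is an increment or a test. An increment adds one to a counter and jumps to a prescribed instruction. A test jumps to one instruction if its counter is zero, and otherwise decrements that counter and jumps to another.

For every recursively enumerable set $\mathcal E\subseteq\mathbb N$, some machine started with counters $(n,0,\dots,0)$ halts if and only if $n\in\mathcal E$ [14]. By appending loops, we may assume that it empties its counters before halting.

Let $L\in\mathbb Z^{d\times d}$ satisfy $Le_d=0$, and consider

$$X_{k+1}=LX_k^+.\tag{2}$$

We call $X_0\in\mathbb Z^d$ *admissible with running time* $N\in\mathbb N\cup\{\infty\}$ if $X_k\ne0$ and $e_d^TX_k=0$ for all $k<N$, and $X_N=e_d$ when $N$ is finite. The following encoding is of a standard kind; compare [19].

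*Lemma 3.1:* For every machine as above there are such a matrix $L$ and admissible vectors $X^{(n)}$, affine in $n$, whose running times equal those of the machine on input $n$.

**Proof.** Let the coordinates of $X$ be the counters, an indicator $\chi_\iota$ for each instruction $\iota$ being the current one, and a number $t_\iota$ for each test, equal to $\chi_\iota$ minus the tested counter. Put the halting indicator last.

Then $t_\iota^+$ indicates that test $\iota$ is current and finds zero, while $\chi_\iota-t_\iota^+$ indicates that it is current and finds a positive value. The next indicators and counters, and hence the next $t_\iota$, are thus fixed integer linear combinations of the first $d-1$ entries of $X^+$. At the halt, $X=e_d$. ∎

### B. A non-Zeno property

*Proposition 3.1 ([6], [20]):* Let $F$ be a continuous map of a Euclidean space into itself that is affine on each cell of a finite polyhedral subdivision. If $\dot y=F(y)$ on a compact interval, then that interval is a finite union of closed intervals on each of which $y$ stays in one cell.

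On each such interval $y$ agrees with an entire function. An affine function of $y$ therefore vanishes there identically or at finitely many times.

## IV. THE CONSTRUCTION

### A. The LQ instance

Fix $L$ as in (2), a rational $\varepsilon\in(0,1)$ and an integer $j\ge18$. Take $T=1$ and $S=0$. The state consists of

- a *clock* $c=(q,\dot q)\in\mathbb R^2$;
- two *banks* $Y_0,Y_1\in\mathbb R^d$;
- a chain of integrators $\rho,\dot\rho,\dots,\rho^{(j)}\triangleq z$.

The controls are the acceleration $\ddot q$, a slack $w$, *gates* $p_{i\nu}$, and *flows* $v_i=(a_i,b_i)\in\mathbb R^d\times\mathbb R^d$. Here $i\in\{0,1\}$ and $\nu\in\{1,2,3,4\}$, and we write $v=(v_0,v_1)$. The remaining dynamics are

$$\dot Y_i=-a_i+b_i+\varepsilon La_{1-i},\qquad \dot z=e_d^T(a_0+a_1).\tag{3}$$

The constraints are

$$w\ge1,\qquad w\ge1+q-\rho,\qquad w\ge1-q-\rho,\tag{4a}$$

$$p\ge0,\qquad v\ge0,\qquad \mathbf 1^Tv_i\le p_{i1},\qquad \mathbf 1^Tv_i\le p_{i2},\tag{4b}$$

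$$\|Y_i\|_\infty\le p_{i3}+p_{i4}.\tag{4c}$$

Define the following functions of $c$:

$$
(\ell_{i1},\ell_{i2},\ell_{i3},\ell_{i4})\triangleq(-1)^i(q,\ \dot q-q,\ \dot q,\ -\dot q-q),
$$

$$
g_i\triangleq\min(\ell_{i1},\ell_{i2}),\qquad \gamma_i\triangleq\max(\ell_{i3},\ell_{i4}).
$$

The cost integrand is $\tfrac12w^2+\mathcal Q$, where

$$
\mathcal Q\triangleq\tfrac12\ddot q^2+\tfrac14\|c\|^2+\tfrac1{12}\sum_{i,\nu}(p_{i\nu}-\ell_{i\nu})^2+\tfrac12\|v\|^2+\tfrac12(\mathbf 1^Tv)^2+\tfrac12z^2.
$$

This is an instance of (1) with rational data, and (A) holds. Condition (M) holds in the direction $w=1$, $v=\mathbf 1$, $p=(2d+1)\mathbf 1$. For an admissible $X_0$ and $\delta>0$ we use the initial state

$$c(0)=(-\delta^4,3\delta^4),\qquad Y_0(0)=\delta^{16}X_0,\qquad\text{all other states zero.}\tag{5}$$

The optimal slack is $w=1+(|q|-\rho)^+$. Eliminating it and dropping a constant leaves

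$$
V\triangleq\int_0^1[\mathcal Q+\varphi(q,\rho)]\,dt,\qquad \varphi(q,\rho)\triangleq(|q|-\rho)^++\tfrac12\big((|q|-\rho)^+\big)^2.
$$

This is a continuous, strictly convex and coercive functional of $(\ddot q,p,v)\in L^2$. It is to be minimized subject to (4b) and (4c), which do not involve $\ddot q$.

For $\rho\ge0$, every subgradient $(\pi,-\omega)$ of $\varphi$ satisfies $\pi q\ge0$ and $|\pi|\le\omega\le1+|q|$. If $\rho=0$, then $(\pi,-|\pi|)$ is also a subgradient.

The intended behavior is as follows. Bank $i$ can be drained cheaply while $g_i>0$, and is fined for being nonempty while $\gamma_i<0$. As the clock rotates, bank 0 is drained and inspected, and then bank 1. The cheapest way to empty a bank holding $Z$ is to send $Z^+$ through $a_i$ and $Z^-$ through $b_i$. This deposits $\varepsilon LZ^+$ in the other bank. Halting makes $z$ positive, which opens a dead zone $|q|\le\rho$ in $\varphi$ and ends the chattering.

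### B. The free clock

If $v=0$ and (4c) is omitted, the best gates are $p_{i\nu}=\ell_{i\nu}^+$. Their cost is $\frac1{12}\sum_\nu\ell_{0\nu}^2=\frac14\|c\|^2$. With $\rho=0$, we obtain the *free clock problem*

$$
\text{minimize}\ \int_\tau^1\big[\tfrac12\ddot q^2+\tfrac12\dot q^2+q^2+|q|\big]dt,\qquad c(\tau)=c_0.\tag{6}
$$

Its unique solution is characterized by

$$q^{(4)}=\ddot q-2q-\sigma,\qquad|\sigma|\le1,\qquad\sigma q=|q|,\tag{7}$$

together with $\ddot q(1)=0$ and $q^{(3)}(1)=\dot q(1)$. The leading part of (7) is the equation for Fuller's switching function.

Let $W(c_0)$ be the value of (6) for $\tau=1/2$. This function is finite and convex, hence locally Lipschitz, and it is positive away from the origin. Where $q\ne0$, put $\theta\triangleq-\dot q/q$. We say that $c$ is *ready for bank $i$* if $(-1)^iq<0$ and $2<\theta<4$.

*Proposition 4.1:* There are absolute constants $\kappa\in(0,1)$ and $\bar s>0$ with the following property. Let $0\le\tau\le1/2$, let $c_0$ be ready for bank $i$, and suppose $s\triangleq W(c_0)^{1/5}\le\bar s$. Then there are times $\tau<\tau^\circ<\tau'\le\tau+s/\kappa$ such that the solution of (6) satisfies:

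(a) $\kappa s\le|q(\tau)|^{1/4}\le s/\kappa$, and $q=\sigma=0$ on $[\tau+s/\kappa,1]$.

(b) $(-1)^iq(\tau')>0$, $\theta(\tau')=3$, and $\kappa s\le W(c(\tau'))^{1/5}\le(1-\kappa)s$.

(c) Each of the following quantities is at least $\kappa s^4$:

- $\|c\|$, $-g_{1-i}$ and $\gamma_{1-i}$ on $[\tau,\tau']$;
- $\gamma_i$ on $[\tau,\tau^\circ]$, and $-g_i$ on $[\tau^\circ,\tau']$;
- $g_i$ on an interval $I\subseteq[\tau,\tau^\circ]$ of length at least $\kappa s$;
- $-\gamma_i$ on an interval $J\subseteq[\tau^\circ,\tau']$ of length at least $\kappa s^4$.

**Proof.** By the symmetry $q\mapsto-q$, assume $i=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants. Let $E(t)$ be the cost incurred on $[t,1]$, and put

$$r\triangleq\max(|q|^{1/4},|\dot q|^{1/3}),\qquad\bar r\triangleq\max(r,|\ddot q|^{1/2},|q^{(3)}|).$$

*Step 1: Rest in finite time.* A cubic polynomial steers $c(t)$ to zero in time $r(t)$. Therefore $E(t)\lesssim r(t)^5$ when $t\le3/4$ and $r(t)\le1/4$. In particular, $q\to0$ in $H^2$ as $c_0\to0$.

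By (7), $q^{(4)}$ stays bounded in $L^2$, so interpolation gives $q\to0$ in $C^3$, uniformly in $\tau$. For small $\bar s$, the function $\bar r$ is thus uniformly small and $|q^{(4)}+\sigma|\le1/2$.

Suppose $t\le3/4$ and $\bar r(t)>0$. On $[0,1]$, the function $y\mapsto\bar r(t)^{-4}q(t+\bar r(t)y)$ has fourth derivative bounded by 2. The largest absolute value of its derivatives of orders $0,\dots,3$ at zero is 1. Such functions form a compact subset of $C^3$ that excludes zero. Hence

$$\int_t^{t+\bar r(t)}|q|\,dt'\gtrsim\bar r(t)^5.$$

It follows that

$$r\asymp\bar r\asymp E^{1/5}\quad\text{on }[\tau,3/4],\tag{8}$$

and that $E$ loses a fixed fraction of its value between $t$ and $t+\bar r(t)$. Iterating, $E$ first vanishes at a time $t^*$ with $t^*-\tau\lesssim E(\tau)^{1/5}$. Afterwards $q=\sigma=0$.

Shifts of this solution, extended by zero, still satisfy (7) and the terminal conditions. Thus $E(t)=W(c(t))$. A small ready state has $r=|q|^{1/4}$, so (a) follows.

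*Step 2: Zeros of $q$.* Suppose $q>0$ on $(t_0,t_1)$, and write $y=t_1-t_0$ and $r_1=\bar r(t_1)$. Since $q^{(4)}\le-1/2$ there, Taylor's formula at $t_1$ gives

$$0\le q(t_0)\le r_1^4+r_1^3y+r_1^2y^2+r_1y^3-y^4/48.$$

Hence $y\lesssim r_1$. Taylor's formula for the derivatives then gives $\bar r(t_0)\lesssim\bar r(t_1)$. The same holds if $q<0$.

By (8), all zeros of $q$ before $t^*$ are simple. Consequently every time before $t^*$ is followed by another zero before $t^*$. Moreover, $r\asymp s$ from $\tau$ until the second zero, so $\|c\|\gtrsim s^4$ there.

*Step 3: Direction of rotation.* We show that $\dot\theta>0$ whenever $|\theta|\le4$. Assume $q>0$, the other case being symmetric. Then $q=r^4$ and $|\dot q|\le4r^4$. We have

$$
\begin{aligned}
qq^{(3)}-q\dot q-\dot q\ddot q&=\int_t^1(\ddot q^2+\dot q^2+2q^2+|q|)\,dt'\ge E,\\
\tfrac12\ddot q^2&=\dot qq^{(3)}-\tfrac12\dot q^2+q^2+|q|,\\
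\ddot qq^{(3)}&\le\dot q\,(q^{(4)}-\ddot q).
\end{aligned}
$$

The first two identities follow by differentiation from (7) and the rest at $t^*$.

For the third relation, repeat the first computation with $e=q(\cdot+y)-q$. Monotonicity of the sign relation gives $ee^{(3)}-e\dot e-\dot e\ddot e\ge0$. Now divide by $y^2$ and let $y\downarrow0$, which is permitted because $q$ is smooth where it is nonzero.

By (8), the first relation yields $q^{(3)}\gtrsim r$, and the second yields $|\ddot q|\ge r^2$. The third yields $\ddot qq^{(3)}\lesssim r^4$. For small $r$ these force $\ddot q<0$. Hence $\dot\theta=(\dot q^2-q\ddot q)/q^2>0$.

*Step 4: The intervals.* Let $t_0$ be the first zero of $q$. Before $t_0$ we have $\theta>2$. Between $t_0$ and the next zero, $q>0$ and $\theta$ runs from $-\infty$ to $+\infty$, crossing each level in $[-4,4]$ once. Let $\tau^\circ$ and $\tau'$ be the times in this interval at which $\theta=-1/2$ and $\theta=3$.

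On $[\tau,\tau^\circ]$ the clock lies in the cone $\dot q\ge\max(-2q,q/2)$. On $[\tau^\circ,\tau']$ it lies in the cone $-3q\le\dot q\le q/2$. The homogeneous functions in the first two items of (c) are positive on the nonzero points of the relevant cones. Those items therefore follow from $\|c\|\gtrsim s^4$.

Next, $\dot q(t_0)\asymp s^3$ and $|\ddot q|\lesssim s^2$. For a small absolute $\eta>0$, we thus have $\dot q\asymp s^3$ on $[t_0,t_0+2\eta s]$, and $q\asymp s^4$ on $I\triangleq[t_0+\eta s,t_0+2\eta s]$. This gives the third item. The cost incurred on $I$ is $\gtrsim s^5$, which together with Step 2 proves (b).

Finally, $\gamma_0=-q/2$ when $\theta=1/2$. Since $\|\dot c\|\le1$, a suitable interval $J$ surrounds that time. ∎

## V. THE SCHEDULED PROBLEMS

We construct a candidate solution by prescribing when the flows may run and how much they carry. These restrictions will be removed in Section VI.

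With $\kappa$ from Proposition 4.1, choose $\varepsilon$ and then $j$ so that

$$\varepsilon\|L\|_1\le(\kappa/2)^{14},\qquad(1-\kappa/2)^{j-1}\le\varepsilon.\tag{9}$$

Let $X_0$ be admissible with running time $N$, and let $0<\delta\le\bar\delta/\|X_0\|_1$. The number $\bar\delta>0$ will be decreased finitely many times, depending only on $L$, $\varepsilon$ and $j$. Put

$$Z_k\triangleq\delta^{16}\varepsilon^kX_k,\qquad M_k\triangleq\|Z_k\|_1.$$

Then $Z_{k+1}=\varepsilon LZ_k^+$ and $M_{k+1}\le(\kappa/2)^{14}M_k$.

Given disjoint intervals $\Omega_l$ for $0\le l<k$, called *windows*, let $(\mathrm P_k)$ be the problem of minimizing $V$ subject to the dynamics, (5), (4b), and

$$
v_i=0\ \text{ outside }\bigcup_{l<k,\ [l]=i}\Omega_l,\qquad \int_{\Omega_l}v_{[l]}\,dt=(Z_l^+,Z_l^-)\quad(l<k).
$$

Constraint (4c) is omitted. We allow $k=\infty$, with $\infty+1=\infty$. Below, "$k\le N$" refers to finite $k$.

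Minimizing pointwise in $p$ shows that every solution has

$$
p_{i\nu}=\max(\ell_{i\nu},\mathbf 1^Tv_i)\quad(\nu=1,2),\qquad p_{i\nu}=\ell_{i\nu}^+\quad(\nu=3,4).\tag{10}
$$

*Proposition 5.1:* There are times $0=\tau_0<\tau_1<\cdots$, scales $s_k\le\delta/\kappa$, windows $\Omega_k=[\tau_k,\tau_k^\circ]$, and intervals $I_k\subseteq\Omega_k$ and $J_k\subseteq[\tau_k^\circ,\tau_{k+1}]$ such that, for all $k\le N$,

$$
\tau_{k+1}-\tau_k\le s_k/\kappa,\qquad \tfrac\kappa2s_k\le s_{k+1}\le(1-\tfrac\kappa2)s_k,\qquad s_k^{j-1}\le M_k\le s_k^{14}.\tag{11}
$$

Problem $(\mathrm P_{N+1})$ has a solution, called the *candidate*, with these properties for all $k\le N$:

(a) Proposition 4.1(c) holds on $[\tau_k,\tau_{k+1}]$ with $i=[k]$, scale $s_k$ and intervals $I_k,J_k$, with the lower bound on the listed functions reduced to $\kappa s_k^4/2$. Also $(-1)^kq(\tau_k)<0$.

(b) $Y_{[k]}(\tau_k)=Z_k$, and $Y_{[k]}=0$ on $[\tau_k^\circ,\tau_{k+1}]$.

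The candidate satisfies (4c) on all of $[0,1]$.

**Proof.** For finite $k$, problem $(\mathrm P_k)$ is feasible and so has a unique solution. Denote its value by $V_k$ and its clock by $c^k$.

Suppose that the first $k\le N$ windows have been chosen in $[0,\tau_k]$, and that $c^k(\tau_k)$ is ready for bank $[k]$. Put $s_k\triangleq W(c^k(\tau_k))^{1/5}$, and suppose (11) holds at the earlier indices. For $k=0$, readiness follows from (5), and $\kappa\delta\le s_0\le\delta/\kappa$.

Since $X_k$ is a nonzero integer vector,

$$\delta^{16}\varepsilon^k\le M_k\le\bar\delta\,\delta^{15}(\kappa/2)^{14k}.$$

By (9), this gives the last pair of inequalities in (11) when $\bar\delta$ is small. Also $\tau_k\le2s_0/\kappa^2\le1/4$.

In $(\mathrm P_k)$ we have $\rho=0$, so $c^k$ is a free clock on $[\tau_k,1]$. Apply Proposition 4.1 to define $\tau_k^\circ$, $\tau_{k+1}=\tau'$, $I_k$ and $J_k$.

Add the next prescribed flow to the solution of $(\mathrm P_k)$, at a constant rate on $I_k$. Its total rate is at most $M_k/(\kappa s_k)\le\kappa s_k^4$, so the existing gates admit it. As $\varphi$ is nonincreasing in $\rho$,

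$$V_{k+1}\le V_k+\frac{M_k^2}{\kappa s_k}+\frac{M_k^2}2\le V_k+M_k.$$

In particular, all these values are small, and all these clocks have $|q|\le1$.

Conversely, delete the last flow from the solution of $(\mathrm P_{k+1})$. The result is feasible for $(\mathrm P_k)$. Its cost does not increase if $k<N$. If $k=N$, it increases by at most $2M_N$, because $0\le\rho\le M_N$. Since $V-\frac12\|\ddot q\|_{L^2}^2$ is convex, we obtain

$$\tfrac12\|\ddot q^{k+1}-\ddot q^k\|_{L^2}^2\le3M_k,\qquad\text{hence}\qquad\sup_{[0,1]}\|c^{k+1}-c^k\|\le s_k^6.\tag{12}$$

At $\tau_{k+1}$, the clock $c^k$ has $\theta=3$ and norm at least $\kappa s_k^4$. By (12), $c^{k+1}(\tau_{k+1})$ is ready for bank $[k+1]$. The value of $W$ there changes by $O(s_k^6)$, so Proposition 4.1(b) gives the bounds on $s_{k+1}$. This completes the induction.

If $N=\infty$, the values $V_k$ increase to a finite limit. A weak limit point of the corresponding controls is feasible for $(\mathrm P_\infty)$ and has cost at most $\lim V_k$. Deleting flows shows that every feasible point has cost at least each $V_k$. The limit point therefore solves $(\mathrm P_\infty)$.

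In both cases, summing (12) gives $\sup\|c-c^k\|\le s_k^5$ for the candidate's clock. This proves (a). Assertion (b) follows by induction from (3) and the prescribed totals.

On $[\tau_k,\tau_{k+1}]$, both banks are bounded by $M_k$. Wherever bank $i$ is nonzero there, (a), (b) and (10) give

$$p_{i3}+p_{i4}\ge\gamma_i\ge\kappa s_k^4/2\ge M_k.$$

After all these intervals both banks vanish. Hence (4c) holds. ∎

Let $\tau_*\triangleq\tau_{N+1}$ if $N<\infty$, and $\tau_*\triangleq\lim\tau_k$ otherwise. By (11),

$$\tau_*-\tau_k\le2s_k/\kappa^2,\qquad\tau_*\le1/4.\tag{13}$$

## VI. SWITCHING ANALYSIS

We must show that the optimizer gains nothing by leaving the schedule or by producing a false halting signal.

### A. Key bounds for the candidate

Apply the first-order condition for a continuous convex functional on a closed convex set, together with the subdifferential formula for integral functionals [17]. This yields a measurable selection $(\pi,-\omega)\in\partial\varphi(q,\rho)$ such that the candidate minimizes the corresponding linearization of $V$ over the feasible set of $(\mathrm P_{N+1})$. When $N=\infty$, we have $\rho=0$ on that entire set, so we may and do take $\omega=|\pi|$. In both cases $0\le\omega\le2$.

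The coefficient of $\ddot q$ in this linearization vanishes, since $\ddot q$ is unconstrained. On $[\tau_*,1]$, using (10), this implies

$$
\int_{\tau_*}^1(\ddot q\ddot e+\dot q\dot e+qe+\pi e)\,dt=0\quad\text{for all }e\in H^2\text{ with }e(\tau_*)=\dot e(\tau_*)=0.\tag{14}
$$

To describe the other coefficients, put

$$
G_{i\nu}\triangleq\tfrac16(p_{i\nu}-\ell_{i\nu}),\qquad
\beta(t)\triangleq\int_t^1\omega(t')\frac{(t'-t)^j}{j!}\,dt',\qquad
\zeta(t)\triangleq\int_t^1z\,dt'-\beta(t).
$$

Thus $\zeta(t)$ is the marginal cost of increasing $z$ at time $t$. Define the *prices* of the flows by

$$
\Gamma_i\triangleq v_i+(\mathbf 1^Tv+G_{i1}+G_{i2})\mathbf 1+\zeta\,(e_d,0)\in\mathbb R^{2d}.
$$

The linear functional minimized by the candidate is then

$$
\mathcal G(\tilde p,\tilde v)=\sum_i\int_0^1\Big[\Gamma_i^T\tilde v_i+\sum_{\nu=1,2}G_{i\nu}(\tilde p_{i\nu}-\mathbf 1^T\tilde v_i)+\sum_{\nu=3,4}G_{i\nu}\tilde p_{i\nu}\Big]dt.\tag{15}
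$$

By (10), both inner sums vanish at the candidate, and

$$G_{i\nu}\ge0,\qquad G_{i1}+G_{i2}\ge\tfrac16g_i^-,\qquad\min(G_{i3},G_{i4})=\tfrac16\gamma_i^-.\tag{16}$$

Finally, put $m_k\triangleq M_k/s_k$. By (11), $m_{k+1}\le m_k\le s_k^{13}$.

*Proposition 6.1:* For every $k\le N$ the following hold.

(a) $|\zeta|\le M_k$ on $[\tau_k,1]$, and $\zeta\ge0$ on $[\tau_*,1]$.

(b) Let $\Lambda_k\in\mathbb R^{2d}$ be the componentwise essential infimum of $\Gamma_{[k]}$ over $\Omega_k$. Then $(\Gamma_{[k]}-\Lambda_k)^Tv_{[k]}=0$ almost everywhere on $\Omega_k$, and

$$\tfrac\kappa4m_k\mathbf 1\le\Lambda_k\le\tfrac3\kappa m_k\mathbf 1.$$

**Proof.** (a) We first prove

$$\int_{\tau_*}^1\omega(t)(t-\tau_*)^j\,dt\le2(2s_k/\kappa)^{j+1}.\tag{17}$$

If $N=\infty$, then $c(\tau_*)=\lim c(\tau_k)=0$. Taking $e=q$ in (14) and using $\pi q\ge0$ gives $q=0$ on $[\tau_*,1]$. Then (14) gives $\pi=0$ there. Hence $\omega=\zeta=0$ on this interval.

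If $N<\infty$, let $\hat q$ be the free clock starting from $c(\tau_*)$ at time $\tau_*$. Put $\hat\pi=\hat q+\hat\sigma$, with $\hat\sigma$ as in (7). Then $|\hat\pi|\le2$, and $\hat\pi$ vanishes after $\tau_*+s_N/\kappa$ by Proposition 4.1(a). The pair $(\hat q,\hat\pi)$ also satisfies (14). Subtracting the two equations and testing with $q-\hat q$ yields

$$\int_{\tau_*}^1(\pi-\hat\pi)(q-\hat q)\,dt\le0.$$

On the other hand, $(\hat\pi,-|\hat\pi|)\in\partial\varphi(\hat q,0)$, so monotonicity of $\partial\varphi$ gives

$$(\pi-\hat\pi)(q-\hat q)\ge(\omega-|\hat\pi|)\rho.$$

Thus $\int_{\tau_*}^1\omega\rho\,dt\le\int_{\tau_*}^1|\hat\pi|\rho\,dt$.

The function $\dot z$ is nonnegative, is supported in $\Omega_N$, and has integral $M_N$. For $t\ge\tau_*$ it follows that

$$M_N(t-\tau_*)^j\le j!\,\rho(t)\le M_N(t-\tau_N)^j.$$

This proves (17).

Now split the integral defining $\beta(\tau_k)$ at $\tau_*+(\tau_*-\tau_k)$. On the first part use $\omega\le2$ and (13). On the second use $t-\tau_k\le2(t-\tau_*)$ and (17). For a constant $K$ depending only on $j$ and $\kappa$, we get

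$$\beta(\tau_k)\le Ks_k^{j+1}\le M_k/2.$$

The last inequality uses (11) and the smallness of $\bar\delta$. Since $\beta$ is nonnegative and nonincreasing, and $0\le z\le M_k$, the bound on $|\zeta|$ follows.

For $N<\infty$ and $t\ge\tau_*$, convexity of $\beta$ and $\beta(1)=0$ give

$$\beta(t)\le\beta(\tau_*)\frac{1-t}{1-\tau_*}\le M_N(1-t)=\int_t^1z\,dt'.$$

Hence $\zeta\ge0$ there.

(b) Let $i=[k]$. For any scheduled $\tilde v$, the gates $\tilde p$ can be chosen to make the inner sums in (15) vanish. Each component of $v_i$ therefore minimizes its price integral over $\Omega_k$ among nonnegative functions with the prescribed total. So it runs only where its price equals the essential infimum. This is the stated complementarity.

Write $\bar\Gamma=\mathbf 1^Tv+G_{i1}+G_{i2}$. By (a), every component of $\Gamma_i$ on $\Omega_k$ lies between $\bar\Gamma-M_k$ and $2\bar\Gamma+M_k$.

Since $|\Omega_k|\le s_k/\kappa$, we have $\mathbf 1^Tv\ge\kappa m_k$ on a subset of positive measure. Some flow runs there, so some component of $\Lambda_k$ is at least $\kappa m_k-M_k$. Consequently $\bar\Gamma\ge\kappa m_k/2-M_k$ almost everywhere on $\Omega_k$. All prices there are then at least $\kappa m_k/2-2M_k\ge\kappa m_k/4$.

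Since $|I_k|\ge\kappa s_k$, we have $\mathbf 1^Tv\le m_k/\kappa\le g_i$ on a subset of $I_k$ of positive measure. There $G_{i1}=G_{i2}=0$ by (10), so all prices are at most $2m_k/\kappa+M_k\le3m_k/\kappa$. ∎

### B. The main theorems

*1) Exact simulation:*

*Theorem 6.1:* Let $L\in\mathbb Z^{d\times d}$ satisfy $Le_d=0$, and form the instance of Section IV-A with parameters satisfying (9). There is $\bar\delta>0$ such that the following holds for every admissible $X_0$, with running time $N$, and every $0<\delta\le\bar\delta/\|X_0\|_1$. For the optimal solution with initial state (5):

(a) there are increasing times $\tau_k\le1/4$ with $Y_{[k]}(\tau_k)=\delta^{16}\varepsilon^kX_k$ for all $k\le N$;

(b) $z(1)>0$ if $N<\infty$, and $z(1)=0$ otherwise;

(c) there are at least $N$ switching times;

(d) if $N<\infty$, there are only finitely many switching times.

**Proof.** *Step 1: Costates for the banks.* Split $\Lambda_k=(\Lambda_k^a,\Lambda_k^b)$ according to the two kinds of flow. We seek vectors $\eta_k\in\mathbb R^d$, zero for $k>N$, such that for $k\le N$ and $1\le\alpha\le d$,

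$$
\eta_{k,\alpha}=\begin{cases}
\Lambda^a_{k,\alpha}+\varepsilon(L^T\eta_{k+1})_\alpha&\text{if }X_{k,\alpha}>0,\\
-\Lambda^b_{k,\alpha}&\text{if }X_{k,\alpha}<0,\\
0&\text{if }X_{k,\alpha}=0.
\end{cases}\tag{18}
$$

For finite $N$ this is a backward recursion. Since $\varepsilon\|L\|_1\le\kappa^2/16$, Proposition 6.1(b) gives inductively

$$\varepsilon\|L^T\eta_{k+1}\|_\infty\le\tfrac\kappa4m_k,\qquad\|\eta_k\|_\infty\le\tfrac4\kappa m_k.\tag{19}$$

For $N=\infty$, start the recursion from zero at later and later indices, and take a diagonal subsequence. The limit satisfies (18) and (19).

Define $\lambda_0,\lambda_1:[0,1]\to\mathbb R^d$ as follows. On $[\tau_k,\tau_{k+1}]$, let $\lambda_{[k+1]}=\eta_{k+1}$. On the same interval, let $\lambda_{[k]}$ equal $\eta_k$ before $J_k$, equal $\eta_{k+2}$ after $J_k$, and be affine on $J_k$. Set both functions to zero on $[\tau_*,1]$. They are continuous, and on $J_k$,

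$$\|\dot\lambda_{[k]}\|_1\le\frac{8d\,m_k}{\kappa^2s_k^4}\le\frac{\kappa s_k^4}{12}.$$

They are therefore Lipschitz, and Proposition 5.1 gives

$$\|\dot\lambda_i\|_1\le\tfrac16\gamma_i^-,\qquad\dot\lambda_i^TY_i=0\quad\text{a.e.}\tag{20}$$

Put $H_i\triangleq(\lambda_i-\varepsilon L^T\lambda_{1-i},\,-\lambda_i)$. We claim that

$$\Gamma_i\ge H_i,\qquad(\Gamma_i-H_i)^Tv_i=0\quad\text{a.e.}\tag{21}$$

First take $t\in\Omega_k$ and $i=[k]$. For a flow with positive prescribed total, (18) says that its component of $H_i$ equals its component of $\Lambda_k$. For the opposite flow of the same coordinate, (19) and the lower bound on $\Lambda_k$ make the component of $H_i$ nonpositive. If $X_{k,\alpha}=0$, both corresponding components of $H_i$ are at most $\kappa m_k/4$. Thus Proposition 6.1(b) proves (21) in this case.

For every other pair $(t,i)$ with $t\in[\tau_k,\tau_{k+1}]$, we have $v_i=0$ and $g_i\le-\kappa s_k^4/2$. By (16), all components of $\Gamma_i$ are at least $\kappa s_k^4/12-M_k$. This exceeds $5m_k/\kappa\ge\|H_i\|_\infty$.

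Finally, on $[\tau_*,1]$ we have $v_i=H_i=0$, and $\Gamma_i\ge0$ because $\zeta\ge0$. This proves (21).

*Step 2: The candidate is optimal.* Consider any feasible trajectory of the original instance, marked by tildes. By (3),

$$\sum_iH_i^T\tilde v_i=-\sum_i\lambda_i^T\dot{\tilde Y}_i.$$

Use (4b), (4c) and (16) in (15). Then use (21), integrate by parts, and apply (20):

$$
\begin{aligned}
\mathcal G(\tilde p,\tilde v)
&\ge\sum_i\int_0^1\big[\Gamma_i^T\tilde v_i+\tfrac16\gamma_i^-\|\tilde Y_i\|_\infty\big]dt\\
&\ge\eta_0^TZ_0+\sum_i\int_0^1\big[\dot\lambda_i^T\tilde Y_i+\tfrac16\gamma_i^-\|\tilde Y_i\|_\infty\big]dt\ \ge\ \eta_0^TZ_0.
\end{aligned}
$$

Here $\gamma_i$ is evaluated along the candidate. The candidate is feasible and makes every inequality an equality. Since $\mathcal G$ is a subgradient of $V$ at the candidate, the candidate is the unique optimal solution. Assertions (a) and (b) follow from the schedule.

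*Step 3: Lower bound on switching.* For $k<N$, we have $\rho=0$ and $c\ne0$ on $[\tau_k,\tau_{k+1}]$, and $q$ has opposite signs at the endpoints. Hence $q$ has a simple zero inside. At that zero the control $w=1+|q|$ has a corner, and the active constraints in (4a) change. This proves (c).

*Step 4: Finitely many contacts with the dead zone.* Let $N<\infty$, and let $e$ be either $q-\rho$ or $-q-\rho$. We show that $e$ has finitely many zeros.

On $[\tau_k,\tau_{k+1}]$ we have $\|c\|\ge\kappa s_k^4/2$, whereas $\|(\rho,\dot\rho)\|\le2M_k$. All zeros of $e$ in $[0,\tau_*]$ are therefore simple, and their number is finite.

On $[\tau_*,1]$, equation (14) gives $q\in W^{4,\infty}$ and $q^{(4)}-\ddot q+q=-\pi$. Both $\rho$ and $\rho^{(4)}$ are positive there. Since $\rho^{(4)}$ is nondecreasing on $[0,1]$ and the chain starts at zero, $\ddot\rho\le\rho^{(4)}/2$. Thus

$$\rho^{(4)}-\ddot\rho+\rho>0\quad\text{on }[\tau_*,1].$$

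Suppose that zeros of $e=\pm q-\rho$ in this interval accumulate at $t_1$. By Rolle's theorem, $e$ and $\ddot e$ vanish at $t_1$. Near $t_1$ we have $\pm q>0$, and hence $\pm\pi\ge0$. Therefore

$$e^{(4)}=\ddot e-e\mp\pi-(\rho^{(4)}-\ddot\rho+\rho)<0$$

almost everywhere in a neighborhood of $t_1$ in $[\tau_*,1]$. There $e^{(3)}$ is strictly decreasing, so $e$ has at most four zeros. This is a contradiction.

*Step 5: Finitely many arcs.* Cut $[0,1]$ at the zeros from Step 4 and at the endpoints of the windows. On each resulting interval, $w$, $\pi$ and $\omega$ are fixed affine functions of $(q,\rho)$.

Inside $\Omega_k$, equation (10) and Proposition 6.1(b) are the first-order conditions for $(p,v)$ to minimize

$$\mathcal Q+\zeta\,e_d^T(a_0+a_1)-\Lambda_k^Tv_{[k]}$$

over the polyhedral cone defined by (4b) and $v_{[k+1]}=0$. This is a strictly convex quadratic program whose linear term is affine in $(c,\zeta)$. Its solution is a continuous piecewise affine function of $(c,\zeta)$. Outside the windows the same conclusion follows from $v=0$ and (10).

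Stationarity with respect to $\ddot q$ can be written as

$$
\ddot q=-\psi_2,\qquad\dot\psi_2=-\psi_1-\frac{\partial\mathcal Q}{\partial\dot q},\qquad\dot\psi_1=-\frac{\partial\mathcal Q}{\partial q}-\pi,
$$

where both partial derivatives are linear in $(c,p)$. Moreover, $\dot\zeta=-z-\dot\beta$ and $\beta^{(j+1)}=(-1)^{j+1}\omega$.

On each of our finitely many intervals, the state together with $\psi_1,\psi_2,\zeta,\beta,\dots,\beta^{(j)}$ thus solves an autonomous equation with a continuous piecewise affine right-hand side. Every control and every constraint slack is a continuous piecewise affine function of these variables. Proposition 3.1 and the observation after it now give (d). ∎

*2) Undecidability:*

*Theorem 6.2:* For every recursively enumerable set $\mathcal E\subseteq\mathbb N$ there are rational data $A,B,C,D,f,P,Q,R$, with $T=1$ and $S=0$, satisfying (A) and (M), and a computable sequence of rational initial states $\xi_n\to0$, such that

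$$\xi_n\text{ is Zeno}\quad\Longleftrightarrow\quad n\notin\mathcal E.$$

In particular, there is one such choice of data for which all of the following hold.

(a) The set of rational Zeno initial states is not recursively enumerable. Hence no algorithm decides whether a rational initial state is Zeno.

(b) No computable function of the rational initial state bounds the number of switching times whenever that number is finite.

(c) No algorithm decides, from the rational initial state, whether a fixed designated coordinate of the optimal terminal state is zero.

**Proof.** Apply Lemma 3.1 to a machine for $\mathcal E$, and then apply Theorem 6.1. Fix an integer $K\ge1/\bar\delta$. Let $\xi_n$ be (5) with $X_0=X^{(n)}$ and $\delta=1/(K\|X^{(n)}\|_1)$. These states are rational and computable, and they tend to zero. The equivalence follows from Theorem 6.1(c) and (d).

Now let $\mathcal E$ be nonrecursive. Its complement is not recursively enumerable, which proves (a). A bound as in (b) would bound the running time of every halting computation, by Theorem 6.1(c), and so would decide $\mathcal E$. Finally, (c) follows from Theorem 6.1(b). ∎

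By (b), there is also no computable rule for choosing a sampling interval that separates the switching times for every non-Zeno rational initial state of this problem.

## VII. CONCLUDING REMARKS

Convexity, Lipschitz regularity and convergence of discrete-time approximations do not make the arc structure of an LQ problem decidable. Any sound algorithmic criterion for Zeno behavior under (A) and (M) must miss some cases.

The role of the constraint qualification is worth noting. Suppose, in addition to (A) and (M), that the rows of $D$ belonging to the active constraints are linearly independent at every feasible pair. Then the control and multiplier in the optimality system of [9] are continuous piecewise affine functions of the state and costate, and Proposition 3.1 excludes Zeno behavior. Weakening linear independence to positive linear independence thus turns a property that always holds into an undecidable one.

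We have not computed or minimized the dimension of the undecidable instance, so decidability in small dimensions is not addressed. Our mixed constraints are state constraints softened by slack controls. Whether Theorem 6.2 has a counterpart with only hard state constraints, that is, with $D=0$, is not settled here.
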